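# A Short Proof of the Degeneracy Guarantee for Offset Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

A message in a time-triggered network recurs with a fixed period and crosses several links, so it forms a periodic chain of tasks on dedicated resources. Suppose that the routes create no directed cycle, that all chains share a bottleneck resource, and that processing times are equal within each chain. Grus, Hanen, and Hanzálek showed that any feasible schedule of the bottleneck then extends, in polynomial time, to a schedule whose maximum degeneracy is bounded in terms of the optimum. We give a simpler proof for the same schedule. The resources are scheduled greedily, outward from the bottleneck. Feasibility and linear running time hold by construction, and the bound follows by counting the nodes of one path. The argument bounds each chain separately, and an example with two chains shows that the resulting bound is tight for this schedule.

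**Highlights** (under the assumptions above)

- One greedy sweep gives feasibility, running time, and the degeneracy bound
- No preliminary lemma or special case is needed
- The guarantee holds for every chain, against every feasible schedule

## 1. Introduction

### 1.1. Motivation

In the Periodic Scheduling Problem (PSP) with dedicated resources, recurring messages must share links without colliding. The delay of a message is measured by its degeneracy, which counts the periods it needs beyond the first. When one link carries all the messages, it is natural to schedule that link and reuse its schedule, shifted in time, on the others. Such *offset schedules* reduce a network problem to a single-resource problem. This paper gives a short explanation of how much delay the reduction can cost.

### 1.2. Related Work

Non-preemptive periodic scheduling is strongly NP-hard even on one resource [1, 2]. In [2], a polynomial algorithm was given for the case where the periods and processing times lie in one harmonic set, that is, a set totally ordered by divisibility. In [3], this was extended to two separate harmonic sets. For networks, the authors of [4] studied no-wait scheduling on a line, with unit forwarding times and periods that are powers of two.

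The closest work is that of Grus, Hanen, and Hanzálek [5], whose Theorem 2 we reprove. We know of no proof other than theirs. They first analyze a line of resources (Property 4). They then establish an inequality that all feasible offsets satisfy (Lemma 2), sum it along the two halves of a chain, and compare the sums with longest-path values. Finally, they estimate the latency and return to the line case to conclude.

The model, the schedule, and the parameter $\eta$ come from [5]. So does the final count, which charges the largest processing time to each node of a path. Our sweep is the forward and backward recursion of the critical-path method [6], started at the bottleneck. Tracing back the constraints that determined a start time is also classical; see, for example, [7].

### 1.3. Outline and Contributions

The proof in [5] is already elementary, and our simplification consists in removing its preparatory steps. We use one local fact: in the greedy schedule, each resource other than the bottleneck has a neighbor on the side of the bottleneck whose offset differs from its own by a single processing time. This makes the line case, the lemma on arbitrary offsets, and the summed inequalities unnecessary. Path values appear only to confirm that the schedule is the one defined in [5].

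Section 2 describes the problem. Section 3.1 contains the entire proof, Section 3.2 gives two complements, and Section 4 concludes.

For acyclic instances with a bottleneck resource and equal processing times within each chain, the contributions are:

- A direct proof of Theorem 2 of [5], including the check of every precedence constraint
- A strict, chain-by-chain form of the bound, obtained with no extra step
- Instances on which the schedule attains the largest degeneracy this bound allows

## 2. Periodic Scheduling with a Bottleneck Resource

### 2.1. Problem Description

We keep the notation of [5], in which superscripts index chains.

**Definition 1 (Chains and resources).** An instance has chains $\mathcal C^1,\dots,\mathcal C^\mu$ and resources $1,\dots,M$. Chain $\mathcal C^k$ has period $T^k$ and consists of $n^k$ tasks, each with processing time $p^k$. These numbers are positive integers. The $i$-th task of $\mathcal C^k$ runs on resource $\pi_i^k$, and every resource has at least one task. We write $N=\sum_k n^k$, $p^{\max}=\max_k p^k$, and $p^{\min}=\min_k p^k$.

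The periods are harmonic in [5]. We do not need this assumption.

**Definition 2 (Feasible schedule).** A schedule gives the $i$-th task of $\mathcal C^k$ an integer start time $t_i^k$. The task occupies its resource during $[t_i^k+\alpha T^k,\ t_i^k+\alpha T^k+p^k)$ for $\alpha=0,1,2,\dots$ The schedule is feasible if the intervals on each resource are pairwise disjoint (*resource constraints*) and $t_{i+1}^k\ge t_i^k+p^k$ whenever $i<n^k$ (*precedence constraints*).

We allow negative start times, since a common shift removes them.

**Definition 3 (Latency and degeneracy).** The latency and the degeneracy of $\mathcal C^k$ are
$$S^k=t_{n^k}^k+p^k-t_1^k,\qquad D^k=\lceil S^k/T^k\rceil-1 .$$
We set $D_{\max}=\max_k D^k$, and $opt$ denotes a feasible schedule minimizing $D_{\max}$.

Thus $T^kD^k<S^k\le T^k(D^k+1)$.

### 2.2. Special Properties

**Definition 4 (Hops and support graph).** A chain *hops* from $l$ to $m$ if one of its tasks runs on $l$ and the next runs on $m$. The support graph $G$ has the resources as nodes, with an arc $(l,m)$ whenever some chain hops from $l$ to $m$.

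An instance is *acyclic* if $G$ has no directed cycle or loop. A *bottleneck* is a resource $b$ visited by every chain. From now on, the instance is acyclic and has a bottleneck $b$. All paths are directed, and a single node counts as a path.

**Definition 5 (Parameter $\eta$).** Let $\lambda(P)$ be the number of nodes of a path $P$. Then $\eta$ is the largest ratio $\lambda(P)/\lambda(P')$ over paths $P,P'$ of $G$ with the same first node and the same last node.

### 2.3. Offset Schedules

Let $\sigma$ be a feasible schedule of resource $b$ alone, in which the task of $\mathcal C^k$ starts at $\sigma^k$.

**Definition 6 (Offset schedule).** Given integers $o_1,\dots,o_M$ with $o_b=0$, the associated offset schedule starts the task of $\mathcal C^k$ on resource $m$ at time $\sigma^k+o_m$.

**Definition 7 (Maximal path offsets).** The value of an arc is the largest $p^k$ among the chains hopping along it. The value $v(P)$ of a path is the sum of its arc values. Set
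$$\hat o_m=\begin{cases}\ \ \ \max\{v(P): P\text{ leads from }b\text{ to }m\}&\text{if such a path exists},\\ -\max\{v(P): P\text{ leads from }m\text{ to }b\}&\text{otherwise.}\end{cases}$$

*Remark.* In [5], the second case is written $\max\{-v(P)\}$. We read this as a misplaced sign, because the proof there requires $\hat o_b-\hat o_m\ge v(P)$. Taken literally, the formula can violate precedence. For two unit-time chains with routes $(1,3)$ and $(1,2,3)$ and $b=3$, it gives resources 1 and 2 the same offset $-1$. The literal formula can only increase the offsets before $b$ and so shorten latencies. The inequalities of Theorem 1 therefore hold under either reading.

## 3. Complexity Analysis

### 3.1. Sweeping Outward from the Bottleneck Resource

Number the resources in a topological order of $G$, which takes $O(N)$ time [8]. Every chain then visits its resources in increasing order and passes through $b$. Algorithm 1 schedules each resource after $b$ as early as precedence permits, and each resource before $b$ as late as precedence permits.

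> **Algorithm 1: Outward sweep**
>
> 1. $o_b\gets0$
> 2. **for** $m=b+1,\dots,M$: $\quad o_m\gets\max\{o_l+p^k:\ \mathcal C^k\text{ hops from }l\text{ to }m\}$
> 3. **for** $m=b-1,\dots,1$: $\quad o_m\gets\min\{o_l-p^k:\ \mathcal C^k\text{ hops from }m\text{ to }l\}$

A chain that visits $m$ also visits $b$, so each set is nonempty. No hop jumps over $b$, so $b\le l<m$ in line 2 and $m<l\le b$ in line 3. Hence $o_l$ is known when it is needed, and every hop is read exactly once.

The output is $\hat o$. Indeed, line 2 is the maximum in Definition 7 with the last arc of the path split off, and line 3 is its second case with the first arc split off.

**Theorem 1.** *Consider an acyclic instance with a bottleneck $b$ and equal processing times within each chain. Let $\sigma$ be a feasible schedule of $b$. The schedule $\omega$ given by the maximal path offsets is feasible and can be computed from $\sigma$ in $O(N)$ arithmetic operations. For every feasible schedule $s$ and every chain $\mathcal C^k$,*
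$$D^k(\omega)<\eta\,\frac{p^{\max}}{p^k}\,\bigl(D^k(s)+1\bigr).\tag{1}$$
*In particular, the bound of [5, Theorem 2] holds:*
$$D_{\max}(\omega)\le\eta\,\frac{p^{\max}}{p^{\min}}\,\bigl(D_{\max}(opt)+1\bigr).\tag{2}$$

*Proof.* We check the construction first and then bound the latency of one chain.

Algorithm 1 reads each hop once and enforces its precedence constraint at that moment. Each resource executes a shifted copy of a part of $\sigma$, so the resource constraints hold as well. This gives feasibility and the running time.

For each $m\ne b$, mark one hop attaining the maximum or minimum that defines $o_m$. It joins $m$ to a resource nearer to $b$ in the numbering, and the two offsets differ by one processing time.

Let $\mathcal C^k$ start on resource $x$ and end on resource $y$. Follow the marked hops forward from $x$ and backward from $y$ until both reach $b$. Together they form a path $Q$ from $x$ to $y$. The route of $\mathcal C^k$ has the same ends and $n^k$ nodes, so $\lambda(Q)\le\eta n^k$. Hence
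$$S^k(\omega)=o_y-o_x+p^k\le(\lambda(Q)-1)\,p^{\max}+p^k\le\eta\,n^kp^{\max}.$$
In $s$, the tasks of $\mathcal C^k$ run one after another, so $n^kp^k\le S^k(s)\le T^k(D^k(s)+1)$. Therefore
$$D^k(\omega)<\frac{S^k(\omega)}{T^k}\le\eta\,\frac{p^{\max}}{p^k}\cdot\frac{n^kp^k}{T^k}\le\eta\,\frac{p^{\max}}{p^k}\bigl(D^k(s)+1\bigr).$$
This is (1). Taking $s=opt$ and maximizing over $k$ gives (2). ∎

### 3.2. Optimality among Offset Schedules and Tightness

Theorem 1 does not depend on this subsection. We keep its assumptions and first note that the line case, which precedes the theorem in [5], now follows from the same path $Q$.

**Corollary 1.** *Among the feasible offset schedules associated with $\sigma$, the schedule $\omega$ minimizes the latency of every chain simultaneously.*

*Proof.* In a feasible offset schedule, the offset grows by at least $p^j$ along a hop of $\mathcal C^j$. This is just the precedence constraint, as observed in [5, Lemma 2]. In $\omega$, equality holds on every marked hop of $Q$. Thus no feasible offset schedule has a smaller value of $o_y-o_x$. ∎

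On a line we have $\eta=1$, so Theorem 1 and Corollary 1 together recover Property 4 of [5].

Next we show that the factor in Theorem 1 cannot be lowered for this schedule when $\eta$ and $p^{\max}/p^{\min}$ are integers, except by rounding.

**Property 1.** *For all positive integers $h$ and $r$, there is an instance satisfying the assumptions of Theorem 1, with two chains and harmonic periods, such that*
$$\eta=h,\qquad p^{\max}/p^{\min}=r,\qquad D_{\max}(opt)=0,\qquad D_{\max}(\omega)=hr-1 .$$
*The last value is the largest integer that (1) permits.*

*Proof.* We describe the instance, give a schedule of degeneracy zero, and then evaluate $\omega$.

Let $q=r+2$. Chain $\mathcal C^1$ has $q$ tasks of length 1 and period $q$. Chain $\mathcal C^2$ has $hq$ tasks of length $r$ and period $hq\cdot q$. Both start on $b$ and end on a resource $z$, and they share no other resource. Then $\eta=h$ and $p^{\max}/p^{\min}=r$.

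Set $t_i^1=i-1$ and $t_i^2=1+(i-1)q$. The precedence constraints hold. Modulo $q$, chain $\mathcal C^1$ uses $[0,1)$ on $b$ and $[q-1,q)$ on $z$, while every task of $\mathcal C^2$ lies in $[1,q-1)$. So the schedule is feasible. Its latencies are $q$ and $(hq-1)q+r$, each at most the corresponding period. Hence $D_{\max}(opt)=0$.

In $\omega$, we have $\hat o_z=(hq-1)r$, so
$$S^1(\omega)=(hq-1)r+1=hrq-(r-1).$$
Since $0\le r-1<q$, this gives $D^1(\omega)=hr-1$. By (1), every chain has degeneracy less than $hr$. ∎

## 4. Conclusion

For acyclic instances with a bottleneck and equal processing times within each chain, the guarantee of [5] follows from one greedy sweep. The sweep enforces every precedence constraint, and the constraints that fix the offsets form a path whose number of nodes bounds the latency.

By Corollary 1, no other choice of offsets does better on the instances of Property 1. A better worst-case guarantee on those instances therefore requires schedules outside the class of Definition 6.

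## List of Main Symbols

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $\mathcal C^k$ | chain $k$ | $G$ | support graph |
| $n^k$ | number of tasks of $\mathcal C^k$ | $b$ | bottleneck resource |
| $p^k$ | processing time in $\mathcal C^k$ | $\sigma$ | given schedule of $b$ |
| $T^k$ | period of $\mathcal C^k$ | $o_m$ | offset of resource $m$ |
| $S^k$ | latency of $\mathcal C^k$ | $\omega$ | schedule with maximal path offsets |
| $D^k$ | degeneracy of $\mathcal C^k$ | $\lambda(P)$ | number of nodes of path $P$ |
| $N$ | total number of tasks | $\eta$ | largest ratio of path lengths |
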